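# Optimal Distributed Enforcement of Self-Limiting Count Constraints in ODRL

Claude

*Autonomous unpublished manuscript*

**Abstract**

ODRL agreements can limit how often a group of users, taken together, may access a resource. If the users act on different devices, the devices must communicate. We determine how much, in the standard model of $k$ sites and a coordinator with reliable, instantaneous messages. Suppose that the count constraints are not negated and are *self-limiting*, meaning that each one blocks the actions it counts. We give a deterministic protocol that enforces any number of such constraints exactly, however they overlap, while each site exchanges only $O(\log T)$ one-bit messages over $T$ requests. For $T\ge 2k$ the total is $O(k\log(T/k))$. This is the known cost of a single constraint, and it is optimal in the worst case even for randomized protocols. For $T\ge k^4$, we show that the worst-case deterministic cost rises to $\Theta(k^2\log T)$ for conjunctions of arbitrary count constraints, to $k^3\log T$ (up to a factor $O(\log k)$) with disjunction, and to $\Theta(T)$ with negation. Finally, our protocol monitors any closed convex invariant on $k$ integers in $\{0,\dots,\Delta\}$, using $O(\log(k\Delta))$ messages per site for each set of local bounds that would be needed with full foresight.

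## 1 Introduction

The Open Digital Rights Language (ODRL) [Iannella 2002] is used to write down who may do what with a digital resource. Among the conditions it can express are shared limits. A publisher can say "Alice and Bob may print the report ten times between them". A data provider can give one quota to each department of a company, another to each project, and another to each country, so that every employee draws on several quotas at once.

Pucella and Weissman [2006] gave such agreements a formal semantics. They also showed how to decide whether an action is permitted, given an *environment* that records how often each subject has used each policy. They point out that the ODRL specification does not explain how the environment is maintained, and their semantics leaves the matter aside. Holzer et al. [2004] describe the updates by an automaton with one global state, and the recent semantics of Salas et al. [2025] evaluates policies against one global relation of events.

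When a limit is shared, however, no single device has this information. Suppose that Alice prints at home and Bob prints at the office. If we give each of them five prints, Alice may be refused a sixth to which she is entitled. If we make them consult a server before every action, the answers are right, but every action costs a round trip. We would like exactly the answers that the semantics prescribes, with almost all of them given locally.

For one limit, this is known to be possible. A threshold $n$ on the sum of $k$ counters can be detected exactly with $O(k\log(2+n/k))$ messages [Cormode et al. 2011; Cormode 2013]; see also Afek et al. [1996]. We can run one copy of that protocol per limit, but the bound then grows with the total size of the limits. It is quadratic in $k$ if every pair of users has a quota, and we shall see a natural case with $2^k-1$ limits.

Several constraints can be handled together by giving each site local bounds that jointly imply them. This idea underlies escrow [O'Neil 1986], the demarcation protocol [Barbará-Millá and Garcia-Molina 1994], the homeostasis protocol [Roy et al. 2015], and geometric monitoring [Sharfman et al. 2007; Garofalakis and Samoladas 2017; Lazerson et al. 2017]. The difficulty is to control how often the local bounds are renegotiated. There are competitive analyses for a single resource pool when the algorithm is given extra capacity [Davis et al. 2006], and for approximate tracking by a single observer [Yi and Zhang 2012]. We know of no earlier bound for exact enforcement that is logarithmic in the number of requests and independent of the number of constraints.

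We show that the number of constraints does not matter. If no constraint is negated and each blocks the actions it counts, then every site needs only $O(\log T)$ one-bit messages, sent or received, during $T$ requests (Theorem 4.1). The total is optimal (Theorem 4.2). The restrictions are also necessary. Constraints that merely observe other users cost another factor of $k$, disjunction costs nearly one more, and negation can force a constant fraction of the requests to cause a message (Theorem 4.4). The protocol is not specific to ODRL: it applies to any family of linear inequalities with nonnegative coefficients (Theorem 3.5), and through them to convex invariants under arbitrary updates (Theorem 4.5).

In the protocol, a site doubles its local allowance whenever it uses it up. The coordinator decides whose allowance to halve by keeping fictitious accounts. Sites pay for holding allowances that threaten a constraint, and are repaid for allowances that they use. The total amount of money never exceeds its initial value, while a site that reports too often must become rich. Prices on shared constraints are familiar from congestion control [Kelly et al. 1998], rent from file caching [Young 2002], and prices that only rise from online primal-dual algorithms [Buchbinder and Naor 2009]. Our contribution is the repayment rule and the analysis that bounds the communication of each site separately.

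Section 2 describes count constraints and the communication model. Section 3 presents the protocol. Section 4 applies it and gives the lower bounds. Section 5 draws lessons for the design of ODRL, and Section 6 concludes. Proofs not given in the text are in Appendix A.

## 2 Counts in ODRL

We use the abstract syntax and semantics of Pucella and Weissman [2006]. Fix a finite set of agreements that do not conflict and do not mention negated policy sets. Fix also the payments and attributions that have been made, so that only the counts change.

A *counter* is a pair $(s,id)$, where $id$ identifies a policy and $s$ is a user of the agreement containing it. We number the counters $1,\dots,k$ and write $x_j$ for the value of counter $j$, which is initially $0$. For a set $S$ of counters, let $x(S)=\sum_{j\in S}x_j$. The prerequisites $\mathsf{count}[n]$ and $prin\langle\mathsf{count}[n]\rangle$ translate to inequalities $x(S)<n$, which we call *count constraints*. Here $S$ pairs the relevant subjects with the policies governed by the prerequisite.

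Subject $s$ may use policy $id$ when two prerequisites hold, that of the policy and that of the enclosing policy set. Once we substitute $s$ and evaluate everything that does not depend on counts, their conjunction is a Boolean combination of count constraints. We call it the *guard* $G_j$ of the counter $j=(s,id)$, and we call $(G_1,\dots,G_k)$ a *system*. A *request* at $j$ must be granted if $G_j$ holds at the current $x$, in which case $x_j$ increases by one. Otherwise it must be denied.

Every system arises from an agreement. Take $k$ subjects and one policy with prerequisite $\mathsf{or}[\mathsf{and}[s_1,G_1],\dots,\mathsf{and}[s_k,G_k]]$, pushing negations down to the constraints. We can therefore work with systems from now on.

A system is *monotone* if its guards are built from truth values and count constraints using $\wedge$ and $\vee$. It is *conjunctive* if only $\wedge$ is used. It is *self-limiting* if it is monotone and, for every constraint $x(S)<n$ occurring in it and every $j\in S$, the guard $G_j$ implies $x(S)<n$. In a self-limiting system, $x(S)$ can reach $n$ but never exceed it.

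**Example 2.1.** Suppose that counts occur only under $\mathsf{and}$ and $\mathsf{forEachMember}$, as in Examples 2.1–2.6 of Pucella and Weissman. Each constraint is then a conjunct of the guard of every counter that it counts, so the system is self-limiting. This remains true if we also allow conjuncts of the form
$$\mathsf{or}[\mathsf{not}[g],\ g\langle\mathsf{count}[n]\rangle].$$
Such a conjunct gives the group $g$ a quota of $n$ and leaves everyone else alone. The groups may overlap arbitrarily. ∎

**Example 2.2.** Suppose that Alice and Bob may print freely, while Charlie may print only until they have printed a hundred times between them. This system is conjunctive but not self-limiting. ∎

We use the standard model of continuous distributed monitoring [Cormode et al. 2011]. Each counter is held by a *site*; a device with several counters plays several sites. There is also a *coordinator*, which can exchange messages with each site. All parties know the system. A *run* is a finite sequence of requests. A party acts only in response to its own request or to a message, and does not otherwise observe the passage of time. Delivery is reliable, and the messages caused by one request are delivered before the next request arrives. We count messages in both directions, so a broadcast costs $k$.

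A deterministic protocol *enforces* a system if every request is answered correctly by its site. A randomized protocol enforces it if, on each fixed run, all answers are correct with probability at least $2/3$. We write $\lg$ for $\log_2$, and we compare vectors coordinatewise.

## 3 A Protocol for Tracking Inequalities

We first set permissions aside and let the counters increase in arbitrary unit steps. Let $\mathcal C$ be a family, possibly infinite, of inequalities $a\cdot x<b$ with $a\in\mathbb R_{\ge0}^k$ and $b\ge0$. The coordinator wants to know at all times which of them hold.

Site $j$ and the coordinator share a lower bound $y_j$ on $x_j$ and a *window* $w_j$, which is a power of two. Put $u_j=y_j+w_j-1$. The site stays silent as long as $x_j\le u_j$, so the coordinator knows that $y\le x\le u$. An inequality is *undecided* if
$$a\cdot y<b\le a\cdot u .$$
An inequality that is not undecided holds at $x$ if and only if it holds at $y$. The coordinator also keeps a *price* $q_j$ and a *balance* $\varphi_j$ for each site. These two numbers are never transmitted. The protocol, which we call *Track*, is given in Figure 1.

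> Initially, $y_j=0$, $w_j=1$, $q_j=0$, and $\varphi_j=1$ for all $j$.
>
> When $x_j$ reaches $y_j+w_j$, do step 1. Then repeat steps 2 and 3 as long as some inequality is undecided.
>
> 1. **Report.** Site $j$ signals the coordinator. Set $y_j:=y_j+w_j$ and $\varphi_j:=\varphi_j+q_jw_j$. Then set $w_j:=2w_j$.
>
> 2. **Charge.** Choose an undecided inequality $a\cdot x<b$. Let $J=\{i: a_i>0,\ w_i>1\}$ and
> $$\delta=\min_{i\in J}\frac{\varphi_i-q_iw_i}{2a_iw_i},$$
> and let $\ell$ attain the minimum. For each $i\in J$, set $q_i:=q_i+\delta a_i$ and $\varphi_i:=\varphi_i-\delta a_iw_i$.
>
> 3. **Cut.** The coordinator signals site $\ell$. Set $w_\ell:=w_\ell/2$. The site replies with one bit, saying whether $x_\ell\ge y_\ell+w_\ell$. If so, set $y_\ell:=y_\ell+w_\ell$.

Figure 1: The protocol *Track*

In a charge, a site pays the increase in its price on every unit of its window. Prices rise until some site's window, valued at the current price, is worth its whole balance. That site is cut.

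**Example 3.1.** Let Alice and Bob share the constraint $x_A+x_B<10$. Alice prints seven times, reporting after her first, third, and seventh prints. Now $y_A=7$ and $w_A=8$, so the constraint is undecided. Two charges and cuts leave her with $w_A=2$, $q_A=3/32$, and $\varphi_A=3/8$. Next Bob prints once and reports, which makes $u=(8,2)$. The constraint is undecided again. The candidates for $\delta$ are $3/64$ for Alice and $1/4$ for Bob, so Alice is cut and $u=(7,2)$. Bob can now print once more without telling anyone. ∎

The analysis has three parts. The first is that the protocol works.

**Lemma 3.2.** *Track is well defined. After every report, charge, and cut, we have $y\le x\le u$ and, for all $j$,*
$$w_j\le y_j+1,\qquad \varphi_j>0,\qquad 0\le q_jw_j\le\varphi_j .$$
*No site is cut more often than it has reported. The processing of each increment terminates with no inequality undecided.*

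Say that a vector $z$ *respects* $\mathcal C$ if $a\cdot z\le b$ for every inequality $a\cdot x<b$ in $\mathcal C$. Thus a limit may be reached, but not passed. Let $\kappa(z)$ be the number of nonzero coordinates of $z$. The second part is that the sites, taken together, cannot make a profit.

**Lemma 3.3.** *If the counters have reached a vector $z$ that respects $\mathcal C$, then $\sum_{j:\,z_j>0}\varphi_j\le\kappa(z)$.*

The third part is that a site can report often only by accumulating a large balance.

**Lemma 3.4.** *A site whose counter is $z_j$ and whose balance is $\varphi_j$ has reported at most*
$$3\lg(1+z_j)+4\lg\bigl(2\max(1,\varphi_j)\bigr)$$
*times.*

Together, the lemmas give a bound that does not depend on $\mathcal C$.

**Theorem 3.5.** *Under Track, the coordinator knows after every increment which inequalities of $\mathcal C$ hold. Suppose that the counters have reached a vector $z$ that respects $\mathcal C$. Then:*

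*(a) site $j$ has exchanged at most $9\lg(1+z_j)+12\lg(2\kappa(z))$ one-bit messages if $z_j>0$, and none otherwise;*

*(b) the total number of messages is at most $33\sum_j\lg(1+z_j)$.*

*After one further increment, whether or not the result respects $\mathcal C$, these bounds for $z$ are exceeded by at most $3$.*

*Proof.* The first claim follows from Lemma 3.2. A report takes one message and a cut takes two, so a site that has reported $R_j$ times has exchanged at most $3R_j$ messages. If $z_j=0$, then $R_j=0$. Otherwise $\varphi_j\le\kappa(z)$ by Lemma 3.3, and Lemma 3.4 gives (a).

For (b), note that $\lg(2\max(1,\varphi_j))\le1+\varphi_j$. By Lemma 3.3, the sum of these terms over the sites with $z_j>0$ is at most $2\kappa(z)\le2\sum_j\lg(1+z_j)$. Hence $\sum_jR_j\le11\sum_j\lg(1+z_j)$.

Finally, one further increment adds at most one report, and the bound $3R_j$ holds unconditionally. ∎

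Up to a constant factor, the bound in (b) is the cost of sending the final counts once, in binary. The coordinator's work is also modest. Each cut requires one search for an undecided inequality and $O(k)$ arithmetic operations.

## 4 Enforcement

### 4.1 Self-Limiting Systems

Our main result now follows quickly.

**Theorem 4.1.** *Every self-limiting system with $k$ counters is enforced by a deterministic protocol with one-bit messages such that, on every run of $T\ge1$ requests, each site exchanges at most $21\lg(2T)+1$ messages and the total is at most $33k\lg(1+T/k)+k$. The protocol does not need to know $T$.*

*Proof.* Run *Track* on the count constraints of the system. After each request, the coordinator knows the truth value of every constraint, and hence of every guard. Since the guards are monotone, a false guard stays false. When $G_j$ becomes false, the coordinator tells site $j$ to stop. The site grants all requests until then and denies all later ones. (If $G_j$ is false at $0$, the site is stopped from the start.) Thus every answer is correct.

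Since the system is self-limiting, the final vector $z$ respects its constraints. We have $\kappa(z)\le\sum_jz_j\le T$. The bounds follow from Theorem 3.5 and the concavity of the logarithm, allowing one stop message per site. ∎

Neither longer messages nor randomization improves the total.

**Theorem 4.2.** *For all $k\ge3$ and $T\ge2k$, there is a self-limiting system with $k$ counters such that every protocol enforcing it, deterministic or randomized, sends $\Omega(k\log(T/k))$ messages in expectation on some run of at most $T$ requests.*

Independence from the number of constraints is useful even for short agreements. So far, each request has named the policy that justifies it. Barth and Mitchell [2006] show that committing to a justification can lead to anomalous refusals later, and they consider letting the enforcer revise its earlier choices.

Suppose that each policy $i$ has the sole prerequisite $\mathsf{count}[n_i]$, and that requests at site $j$ can be justified by any policy in a set $\Gamma(j)$. Call $x$ *justifiable* if the actions that it counts can be assigned to such policies without exceeding any $n_i$. The most generous enforcer grants a request whenever the resulting vector is justifiable.

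**Corollary 4.3.** *This enforcer can be implemented within the bounds of Theorem 4.1.*

*Proof.* Let $f(S)$ be the sum of $n_i$ over $i\in\bigcup_{j\in S}\Gamma(j)$. By Hall's theorem, $x$ is justifiable if and only if $x(S)\le f(S)$ for all $S$. So, at a justifiable $x$, a request at $j$ is granted if and only if $x(S)<f(S)$ for all $S$ containing $j$. These guards form a self-limiting system with $2^k-1$ constraints. ∎

### 4.2 The Remaining Fragments

The *cost* of a class of systems, for given $k$ and $T$, is the least $M$ such that every system in the class with $k$ counters can be enforced deterministically with at most $M$ messages on runs of at most $T$ requests. Here the protocol may depend on $T$. Our upper bounds use messages of $O(\log T)$ bits, and our lower bounds allow messages of any length.

**Theorem 4.4.** *Let $k\ge4$ and $T\ge k^4$. The cost is*

*(a) $\Theta(k\log T)$ for self-limiting systems;*

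*(b) $\Theta(k^2\log T)$ for conjunctive systems;*

*(c) $O(k^3\log T)$ and $\Omega(k^3\log T/\log k)$ for monotone systems;*

*(d) $\Theta(T)$ for arbitrary systems.*

*The lower bounds in (a), (b), and (d) also hold for the expected number of messages of randomized protocols.*

These costs place no limit on the length of an agreement. The hard systems for (a) and (b) have $O(k)$ and $O(k^2)$ constraints, respectively. Those for (c) and (d) are much longer, and the number of their constraints grows with $T$.

### 4.3 Convex Invariants

Many shared quantities, such as account balances and stock levels, can fall as well as rise. Let site $j$ hold an integer $v_j\in\{0,\dots,\Delta\}$, where $\Delta\ge2$, and let an *update* replace one $v_j$ by any value in this range. Let $C\subseteq\mathbb R^k$ be a closed convex set containing the initial state, which is known to all parties. A *monitor* for $C$ is a protocol in which the coordinator raises an alarm at the first update that takes $v$ out of $C$, and not before.

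Some runs now require constant communication, so we compare against a benchmark. For a run that stays in $C$, let $p$ be the least number of consecutive segments into which its sequence of states can be divided so that the axis-parallel bounding box of each segment lies in $C$. This is the number of sets of local bounds needed by someone who knows the run in advance.

**Theorem 4.5.** *(a) Every closed convex $C$ has a deterministic monitor in which, on each run that stays in $C$, each site exchanges $O(p\log(k\Delta))$ messages of constant length.*

*(b) Every deterministic monitor for $C$ sends at least $p-1$ messages on the same run.*

*(c) For $k\ge2$, there is a closed convex $C$ such that, for every deterministic monitor and every integer $P\ge1$, some run that stays in $C$ has $p\le P$ and causes $\Omega(Pk\log\Delta)$ messages.*

Thus, for $\Delta\ge k$, the total in (a) is optimal as a function of $p$, $k$, and $\Delta$.

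## 5 Discussion: Designing Counts for ODRL

Pucella and Weissman show that queries can be answered in polynomial time once negated policy sets are removed. All four classes of Theorem 4.4 lie in that fragment, yet their communication costs are very different. This suggests some advice for language designers.

Group quotas deserve a construct of their own. In Example 2.1 we wrote them with $\mathsf{or}$ and $\mathsf{not}$, which makes them look like the expensive features. With a dedicated construct, combined only by conjunction, the guarantee of Theorem 4.1 could be read from the syntax. As far as communication is concerned, there is no reason to restrict the number of quotas or to require that the groups form a hierarchy.

Tightening a limit is easier than revoking one. The proof of Theorem 3.5 does not require $\mathcal C$ to be known in advance. The coordinator may add an inequality at any time and resume steps 2 and 3, and the bounds are unchanged provided that the final counts respect it. If a limit is revoked and then passed, Lemma 3.3 no longer applies. The coordinator can collect the counts and restart, at a further cost of $O(\log T)$ messages per site.

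Finally, our model assumes that sites are honest and can always be reached. An exact enforcer must be able to recover an unused allowance from one user when another needs it. A specification intended for devices that go offline should therefore say how many wrongful refusals are acceptable.

## 6 Conclusion

A semantics for ODRL says what is permitted in a given environment. We have shown that, for self-limiting systems, its answers can be reproduced exactly while each site exchanges only logarithmically many bits, regardless of how many limits there are. We have also determined, up to one logarithmic factor, the worst-case deterministic cost of the more general uses of counts.

Three questions remain. The bounds for monotone systems differ by a factor of $\log k$. Our lower bound for those systems does not cover randomized protocols. Lastly, we have not considered message delays or failures.

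## A Proofs

*Proof of Lemma 3.2.* The invariants hold initially, when $u=y$ and nothing is undecided. An increment that causes no report leaves $y$ and $u$ unchanged and keeps $x\le u$. We check the three operations, dropping the site's index.

A report makes the new lower bound $y+w$ equal to the counter. From $w\le y+1$ we get $2w\le(y+w)+1$, and from $qw\le\varphi$ we get $2qw\le\varphi+qw$. The balance does not decrease.

In a charge, $a\cdot y<a\cdot u$, so $J$ is nonempty. We have $\delta\ge0$ by the invariants. For $i\in J$, the quantity $\varphi_i-q_iw_i$ decreases by $2\delta a_iw_i$. It therefore remains nonnegative, and it becomes zero for $i=\ell$. The quantity $\varphi_i+q_iw_i$ is unchanged and positive. Since $\varphi_i$ is at least half of it, $\varphi_i$ remains positive.

A cut halves a window that is a power of two greater than one. The reply identifies the half that contains the counter. The price and balance are unchanged, and $y$ does not decrease, so the invariants are preserved.

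After $R$ reports and $D$ cuts, a site's window is $2^{R-D}\ge1$, so $D\le R$. Every iteration of the loop makes a cut, so the loop terminates. ∎

*Proof of Lemma 3.3.* A site with $z_j=0$ has never reported, so its window has always been $1$ and it has never been charged. Keeping $z$ fixed, consider the value of
$$\Psi=\sum_{j:\,z_j>0}\bigl(\varphi_j+q_j(z_j-y_j)\bigr)$$
throughout the execution. Initially $\Psi=\kappa(z)$. A report adds $q_jw_j$ to $\varphi_j$ and $w_j$ to $y_j$, so it leaves $\Psi$ unchanged. A cut can only increase $y_j$, so it does not increase $\Psi$.

A charge for $a\cdot x<b$ changes $\Psi$ by
$$\delta\sum_{j\in J}a_j(z_j-y_j-w_j)\ \le\ \delta\sum_{j\in J}a_j(z_j-u_j)\ \le\ \delta\,(a\cdot z-a\cdot u)\ \le\ 0 .$$
For the second inequality, observe that each $j\notin J$ has either $a_j=0$ or $u_j=y_j\le z_j$. The third holds because $a\cdot z\le b\le a\cdot u$.

Hence $\Psi\le\kappa(z)$ at the end. Since every term $q_j(z_j-y_j)$ is nonnegative, the lemma follows. ∎

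*Proof of Lemma 3.4.* We drop the index $j$. By Lemma 3.2, $w\le1+z$ throughout. Until the site is first cut, each report doubles $w$ and nothing reduces it. So there are at most $\lg(1+z)$ reports in this period. If the site is never cut, we are done.

Otherwise, let $R'$ be the number of reports after the first cut. Put $\rho=qw/\varphi\in[0,1]$ and $Q=q\varphi$. We make three observations.

(i) *$Q$ never decreases, and a report multiplies it by $1+\rho$.* The claim about reports is immediate, and a cut does not change $Q$. A charge that raises the price by $t\ge0$ changes $Q$ by
$$(q+t)(\varphi-wt)-q\varphi=t\bigl(\varphi-(q+t)w\bigr).$$
This is nonnegative, because $(q+t)w\le\varphi-wt$ holds after the charge.

(ii) *At the first cut, $Q\ge1/(4(1+z))$.* The quantity $\varphi+qw$ starts at $1$. Charges preserve it and reports do not decrease it. Just before the first cut, $qw=\varphi$, so $\varphi\ge1/2$ and $Q=\varphi^2/w\ge1/(4(1+z))$.

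(iii) *From the first cut on, $\rho\ge1/2$.* Every cut changes $\rho$ from $1$ to $1/2$. A charge does not decrease $\rho$. A report changes $\rho$ to $2\rho/(1+\rho)$, which is at least $\rho$.

At the end, $Q\le\varphi^2/w\le\varphi^2$, where $\varphi$ is the final balance. The three observations therefore give
$$(3/2)^{R'}\le4\varphi^2(1+z).$$
Since $\lg(3/2)>1/2$, we obtain $R'\le2\lg(1+z)+4\lg(2\max(1,\varphi))$. Adding the reports made before the first cut completes the proof. ∎

Our lower bounds use the cut-and-paste argument of communication complexity. Write $j^m$ for $m$ consecutive requests at site $j$. A *fork* after a run $\sigma$ consists of a site $o$ (the *observer*), a set $J=\{j_1,\dots,j_d\}$ of at least two other sites, and an integer $m\ge1$, such that the last request

- must be granted in $\sigma\,j^m\,o$, for each $j\in J$, and
- must be denied in $\sigma\,j_1^m\cdots j_d^m\,o$.

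**Lemma A.1.** *Given a fork and a deterministic protocol that is correct on these runs, there is a $j\in J$ such that a message is sent after $\sigma$ in $\sigma\,j^m\,o$. If $|J|=2$ and the protocol is randomized, with error probability at most $1/3$ on each of these runs, there is a $j$ for which this happens with probability at least $1/6$.*

*Proof.* Fix the random choices, if any, and suppose that all the runs $\sigma\,j^m\,o$ are silent after $\sigma$. In the combined run, each site of $J$ in turn starts from its state after $\sigma$ and sees the same $m$ requests as in its own run. So each is silent. The observer receives no message, and answers as it does in $\sigma\,j_1^m\,o$. The protocol thus errs on one of these two runs.

This is impossible for a deterministic protocol. For a randomized one it has probability at most $2/3$, and the claim follows from the union bound. ∎

To *take* the fork is to extend $\sigma$ by $j^m\,o$ for this $j$. The choice depends on the protocol, but not on its random choices. So a run built by taking $F$ forks costs at least $F$ messages in the deterministic case. If every fork has $|J|=2$, it costs at least $F/6$ in expectation in the randomized case.

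We use the following *pair game* several times. Two sites have counters that sum to $n-2^r$, and their requests are granted while the sum is below $n$. With the other relevant counters as they are, the observer's guard holds exactly when the sum is below $n$. For $m=2^{r-1},2^{r-2},\dots,1$ in turn, the sum is $n-2m$, so there is a fork with this $m$, and we take it. The game has $r$ forks and leaves the sum at $n-1$.

*Proof of Theorem 4.2.* Let $h=\lfloor(k-1)/2\rfloor$ and $r=\lfloor\lg(T/k)\rfloor\ge1$. Take $h$ disjoint pairs of sites and one observer. Here and below, unused sites have the guard true. Guard both sites of each pair $S$ by $x(S)<2^r$, and guard the observer by the conjunction of all these constraints. The system is self-limiting.

Play the pair game on each pair in turn. This gives $hr=\Omega(k\log(T/k))$ forks. Every run involved, including the combined runs of Lemma A.1, has length at most $h(2^r+r)\le k2^r\le T$. ∎

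The upper bound for monotone systems needs a different protocol. It follows the pattern of the halving algorithm of learning theory [Littlestone 1988].

**Lemma A.2.** *Let $T\ge2$ and let $K\subseteq\{0,\dots,T\}^k$ be downward closed. If the counters start in $K$ and never exceed $T$, a deterministic protocol can detect the first increment that leaves $K$ with $O(k^2\log T)$ messages.*

*Proof.* The protocol works in rounds. At the start of a round, the coordinator collects $x$ and stops if $x\notin K$. Otherwise, let $V=\{z\in K:z\ge x\}$, and form a pool containing $2k$ copies of each point of $V$.

To *serve* site $j$, the coordinator removes from the pool the $|V|$ copies with the smallest $j$th coordinates, breaking ties arbitrarily. It sends the largest of these coordinates to the site as its cap. Every site is served once at the start of the round. A site *complains* whenever its counter exceeds its cap, including when it has just received that cap. Each of the first $k-1$ complaints is answered by serving the site again. The $k$th complaint starts a new round.

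A round has at most $2k-1$ servings, so the pool is never empty. Any point left in the pool is at least as large as the vector of current caps. Hence $x\in K$ whenever no complaint is pending, and an increment that leaves $K$ is detected at once.

A complaint from site $j$ shows that all $|V|$ copies removed in its latest serving have $z_j<x_j$. The $k$ complaints of a round concern distinct servings, so they account for $k|V|$ copies and hence for at least $|V|/2$ points. Thus $|V|$ at least halves from one round to the next. There are $O(k\log T)$ rounds, each with $O(k)$ messages. ∎

*Proof of Theorem 4.4.* Part (a) follows from Theorems 4.1 and 4.2. The upper bound in (d) is obtained by forwarding every request to the coordinator.

*Upper bounds in (b) and (c).* Call a site *live* if its guard holds. Divide the run into epochs, each ending when some live guard becomes false. At that point the coordinator collects $x$ and tells the affected sites to stop. Since false guards stay false, there are at most $k$ epochs with a live site.

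For (b), run a fresh copy of *Track* on the increments made in the epoch. Use the constraints of the live guards, with their limits reduced by the counts at the start of the epoch. The epoch ends when one of these constraints first fails, so it costs $O(k\log T)$ messages by Theorem 3.5. For (c), apply Lemma A.2 to the set on which all live guards hold.

*Lower bound in (b).* Let $h=\lfloor k/3\rfloor$ and $r=\lfloor\lg(T/(2h^2))\rfloor=\Omega(\log T)$. Take $h$ pairs of sites with the guard true, and observers $o_1,\dots,o_h$. The guard of $o_t$ requires $x(S)<t2^r$ for every pair $S$.

Stage $t$ starts with every pair summing to $(t-1)2^r$. Play the pair game on each pair with observer $o_t$, and then make one more request in each pair. The $h$ stages contain $h^2r$ forks, and all runs involved have length at most $h^2(2^r+r)\le T$.

*Lower bound in (c).* Let $h=\lfloor k/2\rfloor\ge2$ and $r=\lfloor\log_h(T/2)\rfloor-2$. Since $T\ge k^4$, we have $r\ge2$ and $r=\Omega(\log T/\log k)$. Take $h$ *workers* with the guard true, and observers $o_1,\dots,o_h$.

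Write numbers below $h^r$ with $r$ digits in base $h$. Let $Z$ be the set of $z\in\{0,\dots,h^r-1\}^h$ such that, in each digit position, the digits of $z_1,\dots,z_h$ form a permutation of $0,\dots,h-1$. The guard of $o_t$ is
$$\bigvee_{z\in Z}\ \bigwedge_{j=1}^h\ x_j<(t-1)h^r+z_j+1 .$$
Stage $t$ starts with every worker at $(t-1)h^r$. We measure the workers' counters from that value, so the guard says that $x\le z$ for some $z\in Z$.

We treat the digit positions from most significant to least. When we reach a position, the digits in each higher position form a permutation, and all other digits are $0$. Let $m$ be the place value of the current position. We proceed through levels $\ell=0,\dots,h-2$. At the start of level $\ell$, a set $J$ of $h-\ell$ workers have current digit $\ell$, and the others have the distinct digits $0,\dots,\ell-1$. While $|J|\ge2$, we take the fork $(o_t,J,m)$ and delete from $J$ the worker that advances. At the end of the level, one worker remains at digit $\ell$, as the next level requires. After the last level, the current digits form a permutation.

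We must check that these are forks. If one member of $J$ advances, some worker still has digit $\ell$, and the current digits are at most $\ell+1$. They are therefore bounded by a permutation. Since the lower digits are $0$, we have $x\le z$ for some $z\in Z$.

If all members of $J$ advance, then $h-\ell$ workers have digit $\ell+1$. Suppose that $x\le z$ with $z\in Z$. The leading digits of $x$ are at most those of $z$. If both form permutations, they have the same sum and so are equal. Repeating this argument, $x$ and $z$ agree in all higher positions, and the current digits of $x$ are at most those of $z$. But $z$ has only $h-\ell-1$ current digits that are at least $\ell+1$, a contradiction.

Each position yields $\sum_{\ell=0}^{h-2}(h-\ell-1)=h(h-1)/2$ forks. After the last position, we advance every worker to the starting value of the next stage. In all there are $rh^2(h-1)/2=\Omega(k^3\log T/\log k)$ forks. Every run involved has length at most $h^{r+2}+rh^3/2\le2h^{r+2}\le T$.

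*Lower bound in (d).* Let $F=\lfloor T/5\rfloor$. Sites $1$ and $2$ have the guard true, and one observer has the guard
$$\bigvee_{t=0}^{F-1}\bigl(\neg(x_1+x_2<4t)\ \wedge\ x_1+x_2<4t+2\bigr).$$
Whenever $x_1+x_2=4t$ with $t<F$, there is a fork with $J=\{1,2\}$ and $m=1$. Take it, and then make three requests at site $1$. This gives $F$ forks within $5F\le T$ requests. ∎

*Proof of Theorem 4.5.* (a) The monitor works in phases. A phase begins at a state $v^0\in C$ known to the coordinator. Site $j$ maintains two counters: $x_j^+$ is the largest value of $v_j-v_j^0$ seen in the phase, and $x_j^-$ is the largest value of $v_j^0-v_j$. These counters start at $0$, never decrease, and describe the bounding box of the phase.

The set $C$ is the intersection of the open half-spaces $c\cdot v<d$ that contain it. The box lies in such a half-space if and only if
$$\sum_j\bigl(\max(c_j,0)\,x_j^++\max(-c_j,0)\,x_j^-\bigr)<d-c\cdot v^0 .$$
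These inequalities have nonnegative coefficients and positive right-hand sides. Run *Track* on them, presenting each jump of a counter as a series of unit increments. As soon as one inequality fails, the coordinator collects $v$. It raises the alarm if $v\notin C$, and otherwise starts a new phase at $v$. If $v$ leaves $C$, so does the box, so the monitor is correct.

By Theorem 3.5, a phase costs each site $O(\log(k\Delta))$ messages of constant length, including those needed to send $v_j$ bit by bit. The bounding box of a completed phase does not lie in $C$. Hence one of its updates crosses a boundary between segments of the optimal division. Distinct phases have distinct updates, so at most $p-1$ phases are completed.

(b) Divide the sequence of states at the updates that cause a message. Consider one segment and a corner of its bounding box. For each site, choose a prefix of its updates in the segment that ends at the corresponding coordinate of the corner. Starting from the beginning of the segment, apply these prefixes one site at a time. Each site sees a history on which it was silent, so no message is sent and no alarm is raised. The corner therefore lies in $C$, and by convexity so does the box. There are thus at least $p$ segments, and at least $p-1$ messages.

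(c) Let $r=\lfloor\lg\Delta\rfloor$, and form $\lfloor k/2\rfloor$ disjoint pairs of sites. Let $C$ require each pair to sum to at most $2^r-1$, and start at $0$. Suppose that a pair sums to $2^r-2m$. If each of its two sites would silently add $m$ to its value, then both could do so, and the state would leave $C$ undetected. So one of the two updates causes a message, and we make that update.

Do this for $m=2^{r-1},\dots,1$ in every pair, reaching a state $v^*\in C$, and then reset the values to $0$ one at a time. This causes at least $r\lfloor k/2\rfloor$ messages, and all the states lie in the box between $0$ and $v^*$, which is contained in $C$. Repeat the construction $P$ times. ∎
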